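# The cost of identifying rewards from discount factors in inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Cohen and Szpruch (2021) showed that two entropy-regularized agents with different discount factors reveal their common reward, provided a rank condition holds. We determine how far this can be extended by observing more discount factors. Each environment has an index $m$, possibly infinite, such that any $m$ discount factors identify the reward and no fewer do. We prove that in *every* environment, learning the reward from discount factors in a given interval requires a number of observations exponential in $m$, even if they are chosen adaptively. The exponent is an explicit ratio of elliptic integrals, and we construct environments which attain it. We also show that a finite horizon can be exponentially more informative than all discount factors together, and we find the minimax rate for predicting behavior at an unobserved discount factor.

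## 1 Introduction

The problem of recovering an objective from optimal behavior goes back to Kalman (1964), and entered machine learning with Russell (1998). Its basic obstacle is that reward can be moved between the present and the future without changing any decision (Ng et al., 1999). Rewards which explain the same behavior may then give different predictions once circumstances change.

Cao et al. (2021) proposed to remove this ambiguity by comparing agents who weigh the future differently. The proposal is attractive because the environment need not be altered. Their theorem requires the two decision problems to be *value-distinguishing*, and their Remark 4 notes that its practical use depends on the conditioning of a linear system. The requirement fails in many structured models, for example when actions take effect with a delay, or affect transitions in only a few states. It is natural to hope that observing more discount factors will repair this.

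In this paper, we show that the repair can work algebraically, but always has an exponential statistical cost. Suppose an environment needs $m$ discount factors, and that we may observe agents with any discount factors in an interval $\Gamma=[\gamma_-,\gamma_+]$. Write $H=1/(1-\gamma_+)$. Then recovering the reward to accuracy $\varepsilon$ takes at least
$$
\frac{e^{\theta(m-1)}}{(128\,mH^2\varepsilon)^2}
$$
observed actions, where $\theta\ge \pi^2/\log(8H)$ is an explicit conformal invariant of $\Gamma$. The bound holds for each environment individually. For every $m$ we construct an environment which attains it up to polynomial factors, so $\theta$ cannot be improved.

We further show that a single agent with horizon $T$ identifies the reward exactly when $T$ discount factors do. Despite this equivalence, there is a deterministic example in which the first experiment needs polynomially many observations and the second exponentially many. Finally, if we only wish to predict behavior at a new discount factor, the worst-case cost is a power of $1/\varepsilon$, which we identify.

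## 2 Background on reinforcement learning

**The environment.** An environment consists of a set $\mathcal S$ of $N\ge2$ states, a finite set $\mathcal A$ of at least two actions, and a transition kernel $\mathcal T$, with transition matrices $\mathbb T(a)$. We regard functions on $\mathcal S$ as action-independent functions on $\mathcal S\times\mathcal A$. For a function $h(s,a)$, let $\bar h(s)$ be its average over actions. For $v:\mathcal S\to\mathbb R$, put
$$
(Pv)(s,a)=\sum_{s'}\mathcal T(s'|s,a)v(s'),\qquad \bar Pv=\overline{Pv},\qquad \Delta=P-\bar P .
$$
We write $\|\cdot\|$ for the maximum norm, and $\|h\|_\circ=\min_{c\in\mathbb R}\|h-c\|$ for the distance to the constants.

**Entropy-regularized agents.** We measure rewards in units of the regularization coefficient. Given a reward $f:\mathcal S\times\mathcal A\to\mathbb R$ and a discount factor $\gamma\in[0,1)$, the optimal policy $\pi^f_\gamma$ is determined by
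$$
Q=f+\gamma PV,\qquad V(s)=\log\sum_a e^{Q(s,a)},\qquad \log\pi^f_\gamma=Q-V. \tag{1}
$$
We compare behavior using $d_\gamma(f,f')=\|\log\pi^f_\gamma-\log\pi^{f'}_\gamma\|$. The zero reward gives the uniform policy. As $Q\mapsto V$ is nonexpansive in the maximum norm,
$$
d_\gamma(f,f')\le 2\|f-f'\|/(1-\gamma). \tag{2}
$$
Let $\mathcal N_\gamma=\{v-\gamma Pv: v\in\mathbb R^{\mathcal S}\}$. By Cao et al. (2021, Theorem 1), for any strictly positive policy $\pi$,
$$
\pi^f_\gamma=\pi\quad\Longleftrightarrow\quad f-\log\pi\in\mathcal N_\gamma. \tag{3}
$$
In particular, two rewards give the same policy exactly when they differ by an element of $\mathcal N_\gamma$.

## 3 Analysis of identification from several discount factors

Fix $\Gamma=[\gamma_-,\gamma_+]$ with $0\le\gamma_-<\gamma_+<1$. Put $H=1/(1-\gamma_+)$ and $|\Gamma|=\gamma_+-\gamma_-$.

The learner knows the environment. In one *query* it chooses $s\in\mathcal S$ and $\gamma\in\Gamma$, possibly at random and using earlier answers, and receives a fresh action drawn from $\pi^f_\gamma(\cdot|s)$. Trajectories of total length $n$ can be simulated with $n$ queries, so our lower bounds also apply to them.

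**Definition 1.** The *sample complexity* $n(\varepsilon)$ of an environment is the least $n$ for which some learner making $n$ queries returns $\hat f$ with $\mathbb P(\|\hat f-f\|_\circ\le\varepsilon)\ge3/4$ whenever $\|f\|\le1$.

**Further literature.** Rolland et al. (2022) give rank conditions for identification from several experts. They show that two discount factors suffice exactly when $\ker\Delta$ consists of the constants, that a third can add information, and that exogenous variables prevent identification. Yao et al. (2024) treat unknown discount factors.

Schlaginhaufen and Kamgarpour (2024) control finite-sample errors by principal angles. They give an example in which one such angle is small, and note that their bounds may be loose for more than two experts. Villin et al. (2026) give upper bounds for learners who select environments adaptively. The lower bounds of Komanduru and Honorio (2021) and Metelli et al. (2023) concern rewards compatible with a single expert, and are polynomial in the number of states. We know of no earlier exponential lower bound which holds in every environment in terms of the number of experts it requires.

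That values at several discount factors form a discrete Laplace transform, whose inversion is sensitive to noise, is familiar from multi-timescale learning (Tano et al., 2020). Our analytic tools are classical. Blaschke products govern the widths of classes of analytic functions (Fisher and Micchelli, 1980), and Zolotarev numbers explain the ill-conditioning of structured matrices (Beckermann and Townsend, 2017).

We use two standard statistical facts.

**Lemma 1.**

(i) *If $d_\gamma(f,f')\le\delta$ for every permitted $\gamma$, then deciding between $f$ and $f'$, with error probability at most $1/4$ under each, needs at least $\delta^{-2}$ queries.*

(ii) *Fix $M$ possible queries, and a compact set of rewards under which each answer to them has probability at least $p_0$. Let $f$ lie in this set and $\delta\le1$. With $O(Mp_0^{-2}\delta^{-2}\log(M|\mathcal A|))$ queries one can find $\hat f$ in the set such that, with probability at least $3/4$, all these log-probabilities under $\hat f$ and $f$ differ by at most $\delta$.*

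*Proof.* (i) The log-likelihood ratio $Y$ of one answer lies in $[-\delta,\delta]$. Hoeffding's lemma gives $0=\log\mathbb E e^{-Y}\le-\mathbb EY+\delta^2/2$. By the chain rule, the relative entropy between the two laws of the transcript is at most $n\delta^2/2$. Their total variation distance is at least $1/2$, so Pinsker's inequality gives $n\delta^2\ge1$.

(ii) Repeat each query $\lceil2(p_0\delta)^{-2}\log(8M|\mathcal A|)\rceil$ times. By Hoeffding's inequality, with probability at least $3/4$ all frequencies are within $p_0\delta/2$ of their means. Let $\hat f$ minimize the largest discrepancy from the frequencies. Its probabilities are then within $p_0\delta$ of the true ones, so their logarithms are within $\delta$. ∎

### 3.1 The number of discount factors required

The policy depends nonlinearly on the reward. The next lemma lets us work instead with an object which is linear in the reward and analytic in the discount factor. For complex $|z|<1$, put $G_z=(I-z\bar P)^{-1}$ and
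$$
D_zh=h-\bar h+z\Delta G_z\bar h=(h-\bar h)+\sum_{t\ge1}z^t\Delta\bar P^{\,t-1}\bar h. \tag{4}
$$
For $z\in[0,1)$, this is the advantage function of $h$ under the uniform policy.

**Lemma 2.** *Every coefficient of the series (4) has norm at most $2\|h\|_\circ$. For $\gamma\in[0,1)$, we have $D_\gamma h=0$ if and only if $h\in\mathcal N_\gamma$, and for every $f$,*
$$
\frac{1-\gamma}{2}\|D_\gamma h\|\le d_\gamma(f+h,f)\le\frac{2}{1-\gamma}\|D_\gamma h\|.
$$

*Proof.* The coefficients are unchanged by adding a constant to $h$, and $P,\bar P$ are averaging operators. This gives the first claim.

With $v=G_\gamma\bar h$, we have $h-D_\gamma h=v-\gamma Pv\in\mathcal N_\gamma$. If $h=w-\gamma Pw$, averaging over actions gives $w=v$, so $D_\gamma h=0$. This proves the second claim.

By (3), $f+h$ and $f+D_\gamma h$ have the same policy, so (2) gives the upper bound. Also by (3), $g=\log\pi_\gamma^{f+h}-\log\pi^f_\gamma$ differs from $h$ by an element of $\mathcal N_\gamma$. Hence $\|D_\gamma h\|=\|D_\gamma g\|\le2\|g\|/(1-\gamma)$. ∎

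**Definition 2.** For $k\ge1$, let
$$
U_k=\{u\in\mathbb R^{\mathcal S}:\Delta\bar P^{\,j}u=0\text{ for }0\le j\le k-2\}.
$$
The *index* $m$ of the environment is the least $k$ for which $U_k$ contains only constants, or $\infty$ if there is none.

A function $u$ lies in $U_k$ when no choice of actions affects $\mathbb E[u(S_t)|S_0]$ for $t<k$. Thus $m-1$ is the longest delay with which a nonconstant function of the state responds to actions. In the language of linear systems, it is the observability index of $(\Delta,\bar P)$ modulo constants.

**Theorem 1.** *For any distinct $\gamma_1,\dots,\gamma_k\in[0,1)$, the space $\bigcap_i\mathcal N_{\gamma_i}$ has the same dimension as $U_k$. The corresponding policies therefore identify the reward up to a constant if and only if $k\ge m$. If $m$ is finite, then*
$$
1+\frac{N-1}{\operatorname{rank}\Delta}\le m\le N.
$$

*Proof.* Put $q(z)=\prod_j(1-\gamma_jz)$ and $q_i(z)=q(z)/(1-\gamma_iz)$. As $q(\bar P)$ is invertible, we can write $\bar h=q(\bar P)u$ for a unique $u$. By Lemma 2, $h$ lies in the intersection exactly when
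$$
h-\bar h=-\gamma_i\Delta q_i(\bar P)u\qquad\text{for all }i.
$$
Each right-hand side averages to zero over actions. So a given $u$ corresponds to exactly one solution $h$ if these $k$ expressions coincide, and to none otherwise.

For $i<k$,
$$
\gamma_iq_i(z)-\gamma_kq_k(z)=(\gamma_i-\gamma_k)\prod_{j\ne i,k}(1-\gamma_jz).
$$
These polynomials form a basis in degrees at most $k-2$, since reversing their coefficients gives nonzero multiples of the Lagrange basis at $\gamma_1,\dots,\gamma_{k-1}$. The expressions therefore coincide exactly when $u\in U_k$. This proves the equality of dimensions. Both spaces contain the constants, so the identification criterion follows.

Since $U_{k+1}=\{u\in\ker\Delta:\bar Pu\in U_k\}$, the spaces decrease strictly until they stabilize, giving $m\le N$. The other bound follows from $\dim U_k\ge N-(k-1)\operatorname{rank}\Delta$. ∎

The two-discount theorem of Cao et al. (2021) is the case $m=2$. In contrast, if actions affect transitions in only $j$ states, then $\operatorname{rank}\Delta\le j(|\mathcal A|-1)$, so for fixed $j$ and $|\mathcal A|$ the index grows at least linearly in $N$.

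## 4 A lower bound in every environment

### 4.1 Blaschke products

We first collect some facts from approximation theory. For distinct nodes $\gamma_1,\dots,\gamma_k\in[0,1)$, write
$$
B(z)=\prod_{j=1}^k\frac{z-\gamma_j}{1-\gamma_jz},\qquad 
\ell_i(z)=\frac{B_i(z)}{B_i(\gamma_i)}\,\frac{1-\gamma_i^2}{1-\gamma_iz},
$$
where $B_i$ omits the $i$th factor of $B$. Each factor has modulus one on the unit circle. With $K(r)=\int_0^1[(1-t^2)(1-r^2t^2)]^{-1/2}dt$, define
$$
\theta=\pi\,\frac{K(\sqrt{1-r^2})}{K(r)},\qquad r=\frac{\gamma_+-\gamma_-}{1-\gamma_-\gamma_+}. \tag{5}
$$

**Lemma 3 (Zolotarev).** *Any $k\ge1$ nodes in $\Gamma$ satisfy $\max_\Gamma|B|\ge e^{-k\theta/2}$. There are $k$ distinct nodes in the interior of $\Gamma$ with $\max_\Gamma|B|\le2e^{-k\theta/2}$. Moreover, $\theta\ge\pi^2/\log(8H)$.*

*Proof.* We translate a classical result. For $0<x_-<x_+$, let $Z_k$ be the infimum of $\max_{[x_-,x_+]}|F|/\min_{[-x_+,-x_-]}|F|$ over rational functions $F$ of degree at most $k$. It is attained by a function $\prod_j(x_j-x)/(x_j+x)$ with distinct $x_j\in(x_-,x_+)$ (Akhiezer, 1990, §§50–51). Put $\kappa=x_-/x_+$ and $\mu(\kappa)=\frac\pi2K(\sqrt{1-\kappa^2})/K(\kappa)$. Then
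$$
e^{-k\pi^2/\mu(\kappa)}\le Z_k\le4e^{-k\pi^2/\mu(\kappa)},\qquad \mu(\kappa)\le\log(4/\kappa);
$$
see Beckermann and Townsend (2017, Section 3).

The substitution $x=(1-z)/(1+z)$ maps $\Gamma$ to an interval with $\kappa=(1-r)/(1+r)\ge1/(2H)$. It turns $B$ into $F(x)=\prod_j(x_j-x)/(x_j+x)$. Since $F(-x)=1/F(x)$, the ratio defining $Z_k$ equals $\max_\Gamma|B|^2$. Landen's identity $\mu(\kappa)=2\mu(\sqrt{1-r^2})$ gives $\pi^2/\mu(\kappa)=\theta$. ∎

**Lemma 4.**

(i) *If $F(z)=p(z)/\prod_j(1-\gamma_jz)$ with $\deg p<k$, then $F=\sum_iF(\gamma_i)\ell_i$.*

(ii) *If $\phi(z)=\sum_ta_tz^t$ with $|a_t|\le M$, then for $\gamma\in[0,1)$,*
$$
\Big|\phi(\gamma)-\sum_i\phi(\gamma_i)\ell_i(\gamma)\Big|\le\frac{4(k+1)M}{1-\gamma}|B(\gamma)|.
$$

(iii) *For $k\ge2$ there are nodes in $\Gamma$, including both endpoints, with $|B_i(\gamma_i)|=\max_\Gamma|B_i|$ for every $i$. We call them Fekete nodes.*

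(iv) *For nodes in $\Gamma$, the function $B$ is analytic and bounded by $3^k$ on $|z|\le R:=1+1/(2H)$.*

*Proof.* (i) Each $\ell_i$ has the stated form, and $\ell_i(\gamma_j)=\mathbf 1_{i=j}$. A polynomial of degree less than $k$ is determined by $k$ values.

(ii) Let $w\in(0,1)$ not be a node. Since $B(1/w)B(w)=1$, the function $z\mapsto(1-B(z)B(w))/(1-zw)$ has the form in (i). Therefore
$$
\frac1{1-\gamma w}-\sum_i\frac{\ell_i(\gamma)}{1-\gamma_iw}=B(\gamma)\frac{B(w)}{1-\gamma w},
$$
and this is an identity of rational functions of $w$. The coefficient of $w^t$ on the left is $\gamma^t-\sum_i\ell_i(\gamma)\gamma_i^t$. It thus suffices to show that the Taylor coefficients of $B$ have absolute sum at most $4(k+1)$.

Hardy's inequality states that, for $g=\sum g_tz^t$ analytic on the closed unit disc, $\sum_t|g_t|/(t+1)$ is at most $\pi$ times the mean of $|g|$ on the unit circle (Duren, 1970, Chapter 3). On that circle $|B'|$ is a sum of $k$ Poisson kernels, so it has mean $k$. Taking $g=B'$ bounds the required sum by $1+\pi k$.

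(iii) Maximize $\prod_{i<j}|\gamma_i-\gamma_j|/(1-\gamma_i\gamma_j)$ over $\Gamma^k$. The product depends on $\gamma_i$ through the factor $|B_i(\gamma_i)|$, and increases when an extreme node moves outwards.

(iv) For $\beta\in\Gamma$ we have $R-\beta\le\frac32(1-\beta)$ and $1-\beta R\ge\frac12(1-\beta)>0$. The identity $|z-\beta|^2-|1-\beta z|^2=(|z|^2-1)(1-\beta^2)$ shows that the modulus of each factor on $|z|=R$ is largest at $z=R$, where it is at most $3$. ∎

### 4.2 The lower bound

The following result is a Schwarz lemma for policies: exact agreement at a few discount factors forces near agreement at the others. It does not depend on the size or the dynamics of the environment.

**Theorem 2.** *Suppose $f$ and $f'$ give the same policy at each of the distinct discount factors $\gamma_1,\dots,\gamma_k$. Then for every $\gamma\in[0,1)$,*
$$
d_\gamma(f,f')\le\frac{16(k+1)}{(1-\gamma)^2}\,\|f-f'\|_\circ\prod_{j=1}^k\frac{|\gamma-\gamma_j|}{1-\gamma\gamma_j}.
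$$

*Proof.* By Lemma 2, each entry of $D_z(f-f')$ vanishes at the nodes, and has coefficients bounded by $2\|f-f'\|_\circ$. Apply Lemma 4(ii), and then the upper bound in Lemma 2. ∎

By Theorem 1, *every* choice of $m-1$ discount factors leaves some nonconstant reward difference undetected. We may therefore place them where Theorem 2 is strongest, whichever discount factors the learner actually uses.

**Theorem 3.** *In every environment with finite index $m$, and for all $0<\varepsilon\le1/2$,*
$$
n(\varepsilon)\ge\frac{e^{\theta(m-1)}}{(128\,mH^2\varepsilon)^2}.
$$

*Proof.* Take the $m-1$ nodes provided by Lemma 3. By Theorem 1, there is a nonconstant $h\in\bigcap_i\mathcal N_{\gamma_i}$. This space contains the constants, so we can arrange $\|h\|=\|h\|_\circ=2\varepsilon\le1$.

The rewards $h$ and $-h$ are at distance $4\varepsilon$ in $\|\cdot\|_\circ$, so a successful learner distinguishes them. They give the same policies at the nodes. By Theorem 2,
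$$
\max_{\gamma\in\Gamma}d_\gamma(h,-h)\le16mH^2\cdot4\varepsilon\cdot2e^{-(m-1)\theta/2}.
$$
Lemma 1(i) completes the proof. ∎

**Remark 1.** Knowing that the reward is action-independent helps very little. The space $\mathcal N_0$ consists of the action-independent functions. Using the node $0$ together with $m-2$ nodes from Lemma 3 proves the same bound for such rewards, with $e^{\theta(m-2)}$ in the numerator.

**Remark 2.** Under a minorization condition, discount factors near one do not avoid the bound. Suppose $\mathcal T=(1-\alpha)\mathcal T'+\alpha\nu$, for a kernel $\mathcal T'$, a fixed distribution $\nu$ and $\alpha\in(0,1)$. Then $\mathcal N_\gamma$ for $\mathcal T$ equals $\mathcal N_{(1-\alpha)\gamma}$ for $\mathcal T'$. By (3) and Theorem 1, the corresponding policies and the two indices coincide. So the bound for $\Gamma=[0,1-\alpha]$ applies even to a learner who may use all of $[0,1)$.

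## 5 Environments attaining the bound

No upper bound in terms of $m$ can hold for all environments, as the effects of actions may be arbitrarily weak. The question is whether the most favorable environments attain Theorem 3. We show that they do, by representing a chosen space of rational functions inside a Markov chain, in the spirit of positive realization theory (Benvenuti and Farina, 2004).

**Theorem 4.** *For every $\Gamma$ and $m\ge2$, there is an environment of index $m$, with two actions, strictly positive transition probabilities and $N=O(H(m+\log H))$ states, such that for $0<\varepsilon\le1/2$,*
$$
n(\varepsilon)\le C\,\frac{m^3H^8N^5\log N}{|\Gamma|^2}\cdot\frac{e^{\theta(m-1)}}{\varepsilon^2},
$$
*where $C$ is an absolute constant. The learner is nonadaptive and uses $m$ discount factors.*

*Proof.* Let $\beta_1,\dots,\beta_m$ be Fekete nodes, with $B_i$ and $\ell_i$ defined accordingly. Put $E=e^{(m-1)\theta/2}$. By Lemmas 3 and 4(iii), $|B_i(\beta_i)|\ge1/E$, so
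$$
|\ell_i(z)|\le2E\qquad\text{for }|z|=1. \tag{6}
$$
Let $X$ be the real span of the sequences $(\beta_i^t)_{t\ge0}$ for $i\le m-1$, with $0^0=1$. It is invariant under the shift $(\tau x)_t=x_{t+1}$. For $x\in X$, the function $\psi_x(z)=\sum_tx_tz^t$ has the form $p(z)/\prod_{i<m}(1-\beta_iz)$, with $\deg p\le m-2$.

*A recurrence with small coefficients.* The quotient $\psi_x/B_m$ is analytic on $|z|\ge1$, including at infinity. It is bounded by $\|x\|_1=\sum_t|x_t|$ on the unit circle, and hence outside it. Lemma 4(iv) and Cauchy's estimate on $|z|=R$ give $|x_t|\le3^{m-1}R^{-t}\|x\|_1$.

Take $L=\lceil6H\log(30\cdot3^mH^2)\rceil$. Since $\log R\ge1/(3H)$,
$$
R^L\ge \frac{L}{6H}\,e^{L/(6H)}\ge5\cdot3^mHL.
$$
It follows that
$$
\sum_{t\ge L}|x_t|\le3^{m-1}(2H+1)R^{-L}\|x\|_1\le\frac{\|x\|_1}{5L}.
$$
Therefore $|x_L|\le\frac1{4L}\sum_{t<L}|x_t|\le\frac14\max_{t<L}|x_t|$ on $X$. By the Hahn–Banach theorem, there are real numbers $c_t$ with
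$$
x_L=\sum_{t<L}c_tx_t\quad\text{for all }x\in X,\qquad\sum_{t<L}|c_t|\le\tfrac14. \tag{7}
$$

*The environment.* Let $\mathcal S=\{0,\dots,L-1\}\times\{\pm1\}$, so $N=2L$. Put $w_t=1+t/L$, and define a stochastic matrix $\bar P$ as follows.

- From $(t,\sigma)$ with $t<L-1$, move to $(t+1,\sigma)$ with probability $w_t/w_{t+1}$.
- From $(L-1,\sigma)$, move to $(t,\sigma\operatorname{sgn}c_t)$ with probability $|c_t|w_{L-1}/w_t$, for each $t$ with $c_t\neq0$.
- In each row, spread the remaining probability uniformly over $\mathcal S$.

The remaining probability is always at least $1/N$, so every entry is at least $N^{-2}$. Define $(Jx)(t,\sigma)=\sigma w_tx_t$. This function sums to zero over $\mathcal S$, so (7) gives $\bar PJx=J\tau x$ for $x\in X$.

Let $W=\mathbb R\mathbf 1+J\{x\in X:x_0=0\}$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. With $\mathcal A=\{\pm1\}$, set
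$$
\mathbb T(a)=\bar P+a\eta\Pi,\qquad\eta=1/(2N^2).
$$
The entries of $\Pi$ lie in $[-1,1]$ and $\Pi\mathbf 1=0$. These matrices are therefore strictly positive and stochastic. Their average is $\bar P$, and $\ker\Delta=W$.

*The index.* The functional $\chi(v)=\frac12(v(0,1)-v(0,-1))$ satisfies $\chi(c+Jx)=x_0$. It vanishes on $W$, so $\chi\Pi=\chi$. Moreover, $c+Jx\in W$ exactly when $x_0=0$. For $j\ge2$ we deduce
$$
U_j=\mathbb R\mathbf 1+J\{x\in X:x_0=\dots=x_{j-2}=0\}.
$$
By the Vandermonde determinant, $x\mapsto(x_0,\dots,x_{m-2})$ is an isomorphism from $X$ to $\mathbb R^{m-1}$. As $L\ge m$, the index is exactly $m$.

*Stability.* Write $h(s,a)=\bar h(s)+a\,b(s)$, and suppose $\|D_{\beta_i}h\|\le\delta$ for every $i$. This means that
$$
\|b+\eta\beta_i\Pi G_{\beta_i}\bar h\|\le\delta,\qquad i=1,\dots,m. \tag{8}
$$
Both endpoints of $\Gamma$ are nodes, and $\gamma_+G_{\gamma_+}-\gamma_-G_{\gamma_-}=|\Gamma|G_{\gamma_+}G_{\gamma_-}$. Hence $u=G_{\gamma_+}G_{\gamma_-}\bar h$ satisfies $\|\Pi u\|\le2\delta/(\eta|\Gamma|)$. The vector $u-\Pi u$ lies in the $\bar P$-invariant space $\mathbb R\mathbf 1+JX$. Applying $(I-\gamma_+\bar P)(I-\gamma_-\bar P)$ gives
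$$
\bar h=c+Jx+y,\qquad x\in X,\qquad\|y\|\le8\delta/(\eta|\Gamma|).
$$

Now apply $\chi$ to (8). Since $\chi G_\gamma(c+Jx)=\psi_x(\gamma)$, the function $\phi(z)=\chi(b)+\eta z\psi_x(z)$ satisfies
$$
|\phi(\beta_i)|\le\delta+\eta H\|y\|\le9H\delta/|\Gamma|.
$$
Lemma 4(i) applies to $\phi(z)/(1-\beta_mz)$. Together with (6), it gives
$$
\max_{|z|=1}|\phi(z)|\le4mHE\max_i|\phi(\beta_i)|\le36\,mH^2E\delta/|\Gamma|.
$$
The same bound holds for the Taylor coefficients $\eta x_t$ of $\phi$. Since $w_t\le2$, we obtain $\|\bar h\|_\circ\le80\,mH^2E\delta/(\eta|\Gamma|)$. By (4), $\|b\|\le\delta+2H\|\bar h\|_\circ$. Altogether,
$$
\|h\|_\circ\le\delta+3H\|\bar h\|_\circ\le482\,mH^3N^2E\delta/|\Gamma|. \tag{9}
$$

*Estimation.* If $\|f\|\le1$ and $\gamma\in\Gamma$, then $\|V\|\le2H$, so $\|\Pi V\|\le2H\sqrt N$. Therefore
$$
|Q(s,1)-Q(s,-1)|\le2+4\eta H\sqrt N\le3,
$$
and every action has probability at least $1/(1+e^3)$. Apply Lemma 1(ii) to the $Nm$ queries $(s,\beta_i)$, with accuracy
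$$
\delta'=\varepsilon|\Gamma|/(964\,mH^4N^2E).
$$
On the event of success, Lemma 2 shows that $h=\hat f-f$ satisfies (8) with $\delta=2H\delta'$. Then (9) gives $\|h\|_\circ\le\varepsilon$, and the number of queries is as stated. ∎

We have not optimized the polynomial factors. Theorems 3 and 4 together determine the exponential rate.

**Corollary 1.** *Fix $\Gamma$. Uniformly in $m\ge2$ and $0<\varepsilon\le1/2$, the smallest sample complexity among environments of index $m$ is*
$$
\varepsilon^{-2}\exp\big(\theta m+O(\log m)\big).
$$

## 6 Finite horizon results

A second route to identification is to observe one agent with a time-homogeneous reward and a finite horizon $T$ (Kim et al., 2021; Cao et al., 2021, Section 4; Shehab et al., 2024). Here $\gamma\in(0,1]$ is known, $V_T$ is a known terminal reward, and (1) is replaced by its backward recursion, with $Q_t=f+\gamma PV_{t+1}$. A query now specifies a time and a state.

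We compare the two routes in the following environment.

**Example 1.** The *loop* has states $\mathbb Z/N\mathbb Z$ and two actions, stay and go. Choosing stay in state $0$ leaves the state unchanged. Every other state–action pair $(s,a)$ leads to $s+1$. Induction gives $U_k=\{u:u(0)=\dots=u(k-1)\}$ for $k\le N$, so $m=N$. Both bounds in Theorem 1 are attained.

For a real polynomial $p(z)=\sum_{t<N}c_tz^t$, define a reward on the loop by $f_p(s,a)=c_s$, except that $f_p(0,\text{stay})=0$.

**Lemma 5.** *For every $\gamma\in[0,1)$,*
$$
\tfrac12(1-\gamma)|p(\gamma)|\le d_\gamma(f_p,0)\le|p(\gamma)|.
$$

*Proof.* Put $v=V-(\log2)/(1-\gamma)$. In states $s\ne0$ the policy is uniform, and $v(s)=c_s+\gamma v(s+1)$. Let $y$ be the log-odds of go in state $0$, and put $y'=\log((1+e^y)/2)$. Then $y=p(\gamma)+(\gamma^N-\gamma)v(0)$ and $(1-\gamma)v(0)=y'$, so
$$
p(\gamma)=y+\frac{\gamma-\gamma^N}{1-\gamma}\,y'.
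$$
As $y'$ lies between $0$ and $y$, we have $|y|\le|p(\gamma)|\le|y|/(1-\gamma)$. Finally, $d_\gamma(f_p,0)=\max\{|y'|,|y-y'|\}$ lies between $|y|/2$ and $|y|$. ∎

**Theorem 5.**

(i) *In any environment, the horizon-$T$ policy, known at all times and states, identifies the reward up to a constant if and only if $T\ge m$.*

(ii) *On the loop, consider rewards with $\|f\|\le1/N$ and accuracy $0<\varepsilon\le1/(3N)$. For an undiscounted agent with horizon $N$ and zero terminal reward, $O(N^4\varepsilon^{-2}\log N)$ queries suffice. For infinite-horizon agents, even with all discount factors in $[0,1)$ available, the number required is at least*
$$
(3+2\sqrt2)^{2N-2}/(12N\varepsilon)^2.
$$

*Proof.* For rewards $f$ and $f+h$, let $w_t$ be the difference of their value functions. Then $w_T=0$ and
$$
\log\pi_t^{f+h}-\log\pi_t^f=h+\gamma Pw_{t+1}-w_t. \tag{10}
$$

(i) The policies agree at time $t$ exactly when $h+\gamma Pw_{t+1}$ is action-independent, in which case it equals $w_t$. We claim that they agree at the last $j$ times exactly when $h\in U_j$, and that then $w_{T-j}=\sum_{i<j}\gamma^i\bar P^{\,i}h$. This is clear for $j=1$. The induction step follows because $\Delta w_{T-j}=\gamma^{j-1}\Delta\bar P^{\,j-1}h$ for $h\in U_j$. Now take $j=T$.

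(ii) Each $Q_t$ is within $1$ of its value for the zero reward, so all action probabilities are at least $1/(1+e^2)$. Apply Lemma 1(ii) to all $N^2$ pairs $(t,s)$, with $\delta=\varepsilon/(2N)$, and put $h=\hat f-f$. Summing (10) shows that the total of $h$ along any $N$-step path from state $0$ is within $N\delta$ of $w_0(0)$.

Given $(s,a)\ne(0,\text{stay})$, take a path which stays for $N-1-s$ steps and then advances, ending with $(s,a)$. Compare it with the path which stays one step longer and omits this last move. Their totals differ by $h(s,a)-h(0,\text{stay})$. Hence $\|h\|_\circ\le2N\delta=\varepsilon$.

For the lower bound, take the shifted Chebyshev polynomial
$$
p(z)=\alpha\cos\big((N-1)\arccos(2z-1)\big),
$$
with $\alpha>0$ chosen so that $\max_t|c_t|=3\varepsilon$. Then
$$
3N\varepsilon\ge|p(-1)|\ge\tfrac\alpha2(3+2\sqrt2)^{N-1}.
$$
The rewards $\pm f_p$ are admissible. Since $f_p$ takes the value zero, $\|2f_p\|_\circ\ge3\varepsilon$, so a successful learner distinguishes them. By Lemma 5, $d_\gamma(f_p,-f_p)\le2\alpha$ for all $\gamma\in[0,1)$. Lemma 1(i) gives the result. ∎

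The two experiments therefore satisfy the same identification criterion, while their costs can differ exponentially.

## 7 Prediction at an unobserved discount factor

We now weaken the goal. Fix $\gamma_*\in[0,1)\setminus\Gamma$. A learner *predicts to accuracy $\varepsilon$* if, whenever $\|f\|\le1$, it returns a policy $\hat\pi$ with $\|\log\hat\pi-\log\pi^f_{\gamma_*}\|\le\varepsilon$, with probability at least $3/4$.

By Lemma 2, this is a problem of analytic continuation, whose stability is classically described by harmonic measure (see Trefethen, 2020). Let $\mathbb D$ be the unit disc. Let $\omega$ be the harmonic function on $\mathbb D\setminus\Gamma$ with boundary values $1$ on $\Gamma$ and $0$ on the unit circle, and put $\omega_*=\omega(\gamma_*)\in(0,1)$. Constants in this section depend only on $\Gamma$, $\gamma_*$ and $|\mathcal A|$.

**Theorem 6.** *For all sufficiently small $\varepsilon$, in every environment,*
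$$
(N\log N)\,\varepsilon^{-2/\omega_*}\log^C(1/\varepsilon)
$$
*queries suffice to predict to accuracy $\varepsilon$. On a loop with $N=O(\log(1/\varepsilon))$ states, at least $c\,\varepsilon^{-2/\omega_*}$ queries are necessary.*

*Proof.* *Sufficiency.* For small $\delta$, take $k=O(\log(1/\delta))$ Fekete nodes, with $\gamma_+^k\le\delta$. On $\Gamma$ we then have $|B|\le\delta$ and $|\ell_i|\le2$. By (2), all action probabilities are at least $e^{-2H}/|\mathcal A|$. Lemma 1(ii) gives $\hat f$ with $d_{\gamma_i}(\hat f,f)\le\delta$ at every node, using $O(Nk\delta^{-2}\log(Nk))$ queries.

Let $\phi$ be an entry of $D_z(\hat f-f)$. Its coefficients are bounded by $4$. Lemmas 2 and 4(ii) give $|\phi|\le\delta_1:=Ck\delta$ on $\Gamma$.

Put $\rho=\gamma_+^{1/\log(1/\delta_1)}$, which exceeds $\gamma_+$ and $\gamma_*$ when $\delta$ is small. The maximum principle gives $\omega(z)\le\log|z|/\log\gamma_+$ for $\gamma_+\le|z|\le1$. Consequently, the subharmonic function $\log|\phi|+\omega\log(1/\delta_1)$ is at most $1+\log(4/(1-\rho))$ on $|z|=\rho$, and at most zero on $\Gamma$. Hence
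$$
|\phi(\gamma_*)|\le\frac{4e}{1-\rho}\,\delta_1^{\omega_*}=O\big(\delta^{\omega_*}\log^2(1/\delta)\big).
$$
By Lemma 2, the same order bounds $d_{\gamma_*}(\hat f,f)$. Take $\delta=(\varepsilon/\log^3(1/\varepsilon))^{1/\omega_*}$ and return $\pi^{\hat f}_{\gamma_*}$.

*Necessity.* Let $B$ have the $k$ nodes provided by Lemma 3, and put $b=2e^{-k\theta/2}$. The function $g=\omega\log b-\log|B|$ is harmonic on $\mathbb D\setminus\Gamma$, and nonnegative by the minimum principle.

A Möbius map sends this domain to the Grötzsch ring $\mathbb D\setminus[0,r]$, which is conformally equivalent to the annulus $e^{-\mu(r)}<|w|<1$ (Lehto and Virtanen, 1973, Chapter II). Here $\mu(r)=\theta/2$, so $\omega=-(2/\theta)\log|w|$. By conformal invariance of flux, the mean of $\omega$ on a fixed circle $|z|=\rho_0\in(\gamma_+,1)$ is $(2/\theta)\log(1/\rho_0)$. By Jensen's formula, the mean of $\log|B|$ there is $k\log\rho_0$. The mean of $g$ is therefore $(2\log2/\theta)\log(1/\rho_0)$, independently of $k$. Harnack's inequality gives $g(\gamma_*)\le C$, that is,
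$$
|B(\gamma_*)|\ge e^{-C}b^{\omega_*}.
$$

By Lemma 4(iv) and Cauchy's estimate, $B$ has a Taylor polynomial $p$ of degree less than $N=O(k)$ with $|p-B|\le b$ on $[0,1]$. Its coefficients lie in $[-1,1]$, since $|B|\le1$ on $\mathbb D$. So $\|f_p\|\le1$, and for large $k$ Lemma 5 gives
$$
\max_{\gamma\in\Gamma}d_\gamma(f_p,0)\le2b,\qquad d_{\gamma_*}(f_p,0)\ge c'b^{\omega_*}.
$$
Choose the largest $k$ with $c'b^{\omega_*}>2\varepsilon$. Then $k=O(\log(1/\varepsilon))$ and $b=O(\varepsilon^{1/\omega_*})$. A successful predictor distinguishes $f_p$ from $0$, so Lemma 1(i) applies. ∎

## 8 Numerical examples

We finish by evaluating the bounds.

**Recovering the reward.** The quantity $e^\theta$ is the exponential cost of each additional discount factor that an environment requires.

| $\Gamma$ | $[0,\,0.99]$ | $[0.25,\,0.95]$ | $[0.9,\,0.99]$ |
|---|---|---|---|
| $e^\theta$, approximately | $4.4$ | $8.8$ | $14.1$ |

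The middle interval spans the two discount factors in the experiments of Cao et al. (2021). Consider any identifiable environment with $100$ states and two actions, in which actions affect transitions in only two states. Theorem 1 gives $m\ge51$. For this interval, Theorem 3 then gives $n(0.1)>10^{36}$.

**Predicting a more patient agent.** Let $\gamma_*>\gamma_+$, and let $\kappa$ be as in the proof of Lemma 3. After the substitution used there, the Schwarz–Christoffel map of a quadrant onto a rectangle gives
$$
\omega_*=\frac1{K(\kappa)}\int_0^\xi\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}},\qquad\xi=\frac{(1-\gamma_*)(1+\gamma_+)}{(1+\gamma_*)(1-\gamma_+)}.
$$
For $\Gamma=[0,0.9]$, the exponent $2/\omega_*$ in Theorem 6 is about $6.2$ when $\gamma_*=0.95$, and about $33$ when $\gamma_*=0.99$.
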